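\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\U}{\mathcal{U}}
\newcommand{\sol}{\mathcal{S}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Blocking All Solutions: A Short Proof via Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"une and Wulf proved for nineteen classical NP-complete problems that it is $\Sigma_2^p$-complete to decide, given an instance and a number $k$, whether some set of at most $k$ elements meets every solution. We give a short proof of their theorem whose only imported result is the $\Sigma_2^p$-completeness of $\exists\forall$-satisfiability. We construct one set system whose exact covers are hard to block. For ten of the problems, a textbook encoding of this system has precisely the exact covers as its solutions, and Steiner tree is almost as immediate. Three small constructions handle the remaining feedback, Hamiltonian and disjoint path problems.
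\end{abstract}

\section{Introduction}

Given an instance of a combinatorial problem, how many of its elements must be forbidden before no solution is left? This is the \emph{minimum cardinality interdiction problem}, and the underlying problem is called the \emph{nominal problem}. Here is a typical decision version.

\begin{quote}
\textbf{Problem}: \textsc{Min Cardinality Interdiction-Hamiltonian Cycle}

\textbf{Input}: A graph $G$ and a number $k$.

\textbf{Question}: Is there a set of at most $k$ edges that meets all Hamiltonian cycles of $G$?
\end{quote}

The main theorem of Gr\"une and Wulf \cite[Theorem~6]{blocking} says that such questions are $\Sigma_2^p$-complete for nineteen nominal problems. Its proof has three layers. The first is hardness of the variant in which only designated elements may be attacked. The second is a collection of solution-preserving reductions that carries this variant to each nominal problem. Both come from an earlier paper \cite{framework}. The third layer removes the restriction on the attacker, problem by problem, with \emph{invulnerability gadgets}. For subset sum, the gadget introduces three new families of numbers. For the Hamiltonian problems, it needs instances of degree at most three, and so relies on the internal structure of the reductions in \cite{gjt,plesnik}.

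\para{Our results.}
We prove the whole theorem (Theorem~\ref{thm:main} below) directly from $\exists\forall$-satisfiability. The proof is short for three reasons.

First, we remove the restriction on the attacker at the start, in a single set system. We take the truth tables of a NAND circuit and give the value \emph{true} $k+1$ different names. Every accepting computation then yields $k+1$ exact covers, which share only the sets that the attacker is meant to attack.

Second, the exact covers of this system are also its smallest covers and its largest packings. Ten of the nominal problems, including subset sum, therefore have instances with the very same solution set. They need no invulnerability gadget, and neither does Steiner tree.

Third, the four Hamiltonian problems and the TSP are all obtained from one graph. Its Hamiltonian cycles are controlled by counting components, which needs no degree bound and no rerouting argument.

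\para{Related Work.}
The clique case goes back to Rutenburg \cite{rutenburg}; see \cite{chaplick} for a streamlined proof. Knapsack interdiction is treated in \cite{caprara,tomasaz}. The framework of \cite{framework} has since been extended in \cite{gjow}, where the attacker is again confined to designated elements.

Many of our ingredients are known. Encoding a variable by a pair of elements, and punishing an attacker who skips a pair, is the cheat detection of \cite{framework,gjow}. Describing a circuit gate by gate is due to Tseitin \cite{tseitin}, and our conflicts between local assignments are as in \cite{fglss}. Deleting rows until some tables admit no consistent choice is known in database theory as resilience \cite{freire}. Most encodings in Section~\ref{sec:reductions} follow or adapt those of Karp \cite{karp}, and the others, such as the split graph for dominating set, are also standard. The switch in Section~\ref{sec:paths} is a compact form of the switch of Fortune, Hopcroft and Wyllie \cite{fhw}. Where we still protect elements, we use $k+1$ copies in series or in parallel, or a large clique, as is done in \cite{blocking}; see also Zenklusen \cite{zenklusen}. We prove every property of these constructions that we use.

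\section{Preliminaries}

A language $L$ belongs to $\Sigma_2^p$ if there is a polynomial-time predicate $V$ such that $w\in L$ holds exactly when $\exists y_1\,\forall y_2: V(w,y_1,y_2)$, where $y_1,y_2$ have length polynomial in $|w|$. Hardness refers to polynomial-time many-one reductions. We use one external result.

\begin{theorem}[Stockmeyer \cite{stockmeyer}, Wrathall \cite{wrathall}]\label{thm:qbf}
Given a Boolean formula $\varphi(x,y)$ in two tuples of variables, it is $\Sigma_2^p$-complete to decide whether $\exists x\,\forall y:\neg\varphi(x,y)$.
\end{theorem}

A set \emph{meets} another set if they intersect, and \emph{avoids} it otherwise.

\section{Framework}

From \cite{blocking,framework} we need only the vocabulary. In a \emph{subset search problem} $\Pi$, every instance $I$ has a \emph{universe} $\U(I)$ and a family $\sol(I)$ of subsets of $\U(I)$, its \emph{solutions}. Appendix~\ref{app} lists the universes and solutions of our problems, following \cite{blocking}.

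\begin{definition}
A \emph{$k$-blocker} of a family of sets is a set of at most $k$ elements that meets every member of the family. The problem \textsc{Min Cardinality Interdiction-$\Pi$} asks, given $I$ and $k$, whether $\sol(I)$ has a $k$-blocker $B\subseteq\U(I)$.
\end{definition}

\section{Minimum Cardinality Interdiction Problems}

\begin{theorem}[Gr\"une and Wulf \cite{blocking}]\label{thm:main}
\textsc{Min Cardinality Interdiction-$\Pi$} is $\Sigma_2^p$-complete whenever $\Pi$ is one of: independent set, clique, set cover, hitting set, dominating set, uncapacitated facility location, $p$-center, $p$-median, subset sum, knapsack, Steiner tree, feedback arc set, feedback vertex set, directed or undirected Hamiltonian cycle, directed or undirected Hamiltonian path, TSP, and $d$ directed vertex-disjoint paths for any fixed $d\ge2$.
\end{theorem}

For each of these problems the universe has polynomial size, and $S\in\sol(I)$ can be tested in polynomial time. The question reads
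\[
\exists B\ \forall S:\quad |B|\le k\ \wedge\ \bigl(S\notin\sol(I)\ \vee\ B\cap S\neq\emptyset\bigr),
\]
so it lies in $\Sigma_2^p$.

For hardness, fix for the rest of the paper a formula $\varphi(x,y)$ with $x=(x_1,\dots,x_k)$ and $k\ge1$. The budget of the attacker is this $k$ in every reduction, and all constructions take polynomial time.

\subsection{From Formulas to Tables}

Take new variables $x'_1,\dots,x'_k$, let $Z=\{x_1,x_1',\dots,x_k,x_k'\}$, and put
\[
F\ =\ \bigvee_{i=1}^k(\neg x_i\wedge\neg x_i')\ \ \vee\ \ \Bigl(\varphi(x,y)\wedge\bigwedge_{i=1}^k (x_i\neq x_i')\Bigr).
\]
A set $A\subseteq Z$ \emph{kills} $F$ if no satisfying assignment of $F$ sets all variables of $A$ to $1$.

\begin{lemma}\label{lem:kill}
Some set $A\subseteq Z$ with $|A|\le k$ kills $F$ if and only if $\exists x\,\forall y:\neg\varphi(x,y)$.
\end{lemma}

\begin{proof}
If $A$ avoids a pair $\{x_i,x_i'\}$, then $F$ can be satisfied by setting this pair to $0$. So we need only consider sets $A$ with exactly one variable from each pair. They correspond to the vectors $\xi\in\{0,1\}^k$, with $\xi_i=1$ if and only if $x_i\in A$. Once $A$ is set to $1$, the first part of $F$ is false, and the second part forces $x_i=\xi_i$ and $x_i'=1-\xi_i$ for all $i$. Thus $A$ kills $F$ exactly when $\varphi(\xi,y)$ is false for all $y$.
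\end{proof}

Write $F$ as a circuit of two-input NAND gates in which every input feeds a gate. The two inputs of a gate may coincide. From now on, a \emph{variable} is an input or a gate of this circuit. A \emph{table} has a set of variables, its \emph{scope}, and a set of \emph{rows}, each of which assigns numbers to the scope. Rows of different tables count as different objects. Start with the following Boolean tables.
\begin{itemize}
\item For each gate $g$ with inputs $u,v$, take two copies of the table with scope $\{u,v,g\}$ whose rows are the $0/1$-assignments satisfying $g=\neg(u\wedge v)$.
\item For the output gate $o$, take a further table with scope $\{o\}$ and the single row $1$.
\item For each $z\in Z$, take a table with scope $\{z\}$ and the two rows $0$ and $1$. Call the first of these rows $0_z$.
\end{itemize}
No row of a NAND table is identically zero, so the rows $0_z$ are the only zero rows. Keep them, and \emph{replace every other row $\rho$ by its $k+1$ multiples $\rho,2\rho,\dots,(k+1)\rho$}.

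Let $T_1,\dots,T_t$ be the resulting tables, and let $R$ be the set of all their rows. A \emph{selection} is a set $S\subseteq R$ with exactly one row from each table, such that any two of its rows agree on their common variables.

\begin{lemma}\label{lem:hard}
The selections have a $k$-blocker if and only if $\exists x\,\forall y:\neg\varphi(x,y)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:kill}. Suppose that $A$ kills $F$ and $|A|\le k$. A selection assigns a number to every variable. Replacing all nonzero numbers by $1$ gives an accepting computation of the circuit, so some $z\in A$ has value $0$. Hence $\{0_z:z\in A\}$ is a $k$-blocker.

Conversely, let $B$ be a $k$-blocker. We claim that $A=\{z:0_z\in B\}$ kills $F$. Otherwise there is an accepting computation $\alpha$, viewed as a $0/1$-assignment to all variables, that equals $1$ on $A$. For $j=1,\dots,k+1$, the restrictions of $j\alpha$ to the scopes of the tables form a selection $S_j$. A zero row of $B$ lies in no $S_j$, and a nonzero row lies in at most one $S_j$. So $B$ avoids some $S_j$, a contradiction.
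\end{proof}

\subsection{From Tables to Exact Covers}

A \emph{point} is a tuple $(T,T',v,b)$, where $T$ and $T'$ are tables, possibly equal, $v$ is a variable in both scopes, and $b\in\{0,\dots,k+1\}$. A row $r$ \emph{covers} this point if
\[
r\in T\text{ and }r(v)=b,\qquad\text{or}\qquad r\in T'\text{ and }r(v)\neq b.
\]
Let $E$ be the set of points. Two distinct rows \emph{conflict} if they cover a common point. The points $(T,T,v,b)$ are covered by exactly the rows of $T$. We call them the \emph{private points} of $T$. Every table has at least two private points and at least two rows.

\begin{lemma}\label{lem:cover}
For $S\subseteq R$ the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is a selection.
\item[(b)] $S$ covers every point exactly once.
\item[(c)] $|S|$ plus the number of points not covered by $S$ is at most $t$.
\item[(d)] $|S|\ge t$, and no two rows of $S$ conflict.
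\end{enumerate}
Moreover, distinct rows cover distinct sets of points, and each point is covered by at least two rows of $R$.
\end{lemma}

\begin{proof}
Each condition forces $S$ to have exactly one row in every table. For (a) this is the definition, and for (b) and (d) it follows from the private points. For (c), count for each table its rows in $S$ together with its uncovered private points. This count is $1$ if the table has exactly one row in $S$, and at least $2$ otherwise. The $t$ counts sum to at most $t$, so they all equal $1$.

So let $S$ have exactly one row $r_T$ in each table $T$. If $S$ is a selection, then for each point $(T,T',v,b)$ exactly one of $r_T(v)=b$ and $r_{T'}(v)\ne b$ holds. This gives (b), and hence (c) and (d). If $S$ is not a selection, then $r_T(v)=b\neq b'=r_{T'}(v)$ for some $T,T',v$. Now $(T,T',v,b)$ is covered twice and $(T,T',v,b')$ is not covered, so (b), (c) and (d) all fail.

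Rows of different tables differ on private points. Let $r,s$ be rows of the same table $T$ with $r(v)=b\ne s(v)$. Since the gate tables were doubled, $v$ occurs in a table $T'\ne T$, and $(T,T',v,b)$ is covered by $r$ but not by $s$.

Finally, in every table, each variable of the scope takes both values $1$ and $2$. So for $j=1,2$, the point $(T,T',v,b)$ is covered by a row with value $j$ at $v$: take it from $T$ if $j=b$, and from $T'$ otherwise.
\end{proof}

The next lemma serves for the problems whose solutions contain other elements besides rows.

\begin{lemma}\label{lem:transfer}
Let $I$ be an instance with $R\subseteq\U(I)$, and suppose that
\begin{enumerate}
\item[(i)] every solution of $I$ contains a selection, and
\item[(ii)] if a selection avoids a set $B\subseteq\U(I)$ with $|B|\le k$, then some solution of $I$ avoids $B$.
\end{enumerate}
Then $\sol(I)$ has a $k$-blocker if and only if $\exists x\,\forall y:\neg\varphi(x,y)$.
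\end{lemma}

\begin{proof}
By (i), a $k$-blocker of the selections is a $k$-blocker of $\sol(I)$. By (ii), if $B$ is a $k$-blocker of $\sol(I)$, then $B\cap R$ is a $k$-blocker of the selections. Now apply Lemma~\ref{lem:hard}.
\end{proof}

\section{Reductions for Various Problems}\label{sec:reductions}

The letters (a)--(d) refer to Lemma~\ref{lem:cover}. For the first ten problems we give an instance whose solutions are exactly the selections. Hardness then follows from Lemma~\ref{lem:hard} and Theorem~\ref{thm:qbf}.

\para{Independent set, clique.}
Take the graph on $R$ that joins conflicting rows, or its complement, with threshold $t$. Apply (d).

\para{Set cover, hitting set.}
For set cover, view each row as the set of points it covers. These sets are distinct. For hitting set, view each point as the set of rows that cover it. Take threshold $t$ and apply (b) and (c).

\para{Dominating set.}
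Take the vertex set $R\cup E$, make $R$ a clique, and join each row to the points it covers. The threshold is $t$. A selection is a solution by (b). Conversely, a solution $X$ contains every point not covered by $X\cap R$. By (c), $X\cap R$ is a selection. It has $t$ elements, so it equals $X$.

\para{Uncapacitated facility location, $p$-center, $p$-median.}
The facilities are the rows and the clients are the points. Serving $e$ from $r$ costs $0$ if $r$ covers $e$, and $1$ otherwise. For facility location, take opening costs $1$ and threshold $t$. For the other two problems, take $p=t$ and threshold $0$. Apply (b) and (c).

\para{Subset sum, knapsack.}
Number the points $0,\dots,|E|-1$ and let $\beta=|R|+1$. Represent the row $r$ by the sum of $\beta^e$ over all points $e$ that $r$ covers. These numbers are distinct. The target is $\sum_{e\in E}\beta^e$. No subset produces a carry in base $\beta$, so reaching the target is condition (b). For knapsack, use these numbers as both weights and profits, and the target as both bounds.

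\para{Steiner tree.}
The terminals are the points and a new root, and the Steiner vertices are the rows. Join each row $r$ to the root and to the points it covers, and call this set of edges the \emph{star} of $r$. All weights are $1$, and the threshold is $|E|+t$.

By (b), the stars of a selection form a tree with $|E|+t$ edges, which is a solution. Conversely, a solution has at most $|E|+t+1$ vertices, so its set $S$ of rows has size at most $t$. Each point has a neighbor in $S$, so $S$ is a selection by (c). The solution is then a spanning tree of the tree formed by the stars of $S$, and hence equals it. Thus the solutions arise from the selections by replacing each row with its star. The stars are nonempty and partition the edge set, so one family has a $k$-blocker exactly when the other does.

\para{Feedback arc set.}
Let $H$ be the graph with a path $r'-r-r''$ for each row $r$, and an edge $r's'$ for each pair of conflicting rows $r,s$. Put $\theta=2|R|-t$. A selection $S$ gives the vertex cover
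\[
W_S=S\cup\{r',r'':r\in R\setminus S\}
\]
of size $\theta$. Conversely, every vertex cover $W$ with $|W|\le\theta$ contains a selection. Indeed, let $S$ be the set of rows $r$ with $W\cap\{r,r',r''\}=\{r\}$. Every other row contributes at least two vertices to $W$, so $|S|\ge t$. No two rows of $S$ conflict, because $W$ covers the edges $r's'$. So (d) applies.

Now build a digraph. For each vertex $v$ of $H$ take a directed path $Q_v$. If $v$ is a row, $Q_v$ is a single arc, which we identify with that row. Otherwise $Q_v$ has $k+1$ arcs. For each ordered pair $(u,v)$ of adjacent vertices of $H$, add $\theta+1$ internally disjoint paths of length two from the end of $Q_u$ to the start of $Q_v$. The threshold is $\theta$.

We check the conditions of Lemma~\ref{lem:transfer}. A solution $X$ leaves at least one of any $\theta+1$ parallel paths intact. For each edge $uv$ of $H$ it must therefore meet $Q_u$ or $Q_v$. So $\{v: X\text{ meets }Q_v\}$ is a vertex cover of size at most $\theta$, and (i) follows. For (ii), let the selection $S$ avoid $B$. For each $v\in W_S$ we can choose an arc of $Q_v$ outside $B$. Every directed cycle contains both $Q_u$ and $Q_v$ for some edge $uv$ of $H$, so these $\theta$ arcs form a solution.

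\para{Feedback vertex set.}
Take the line digraph of the preceding digraph, with the same threshold. Its vertices are the old arcs, with an arc from $a$ to $a'$ whenever the head of $a$ is the tail of $a'$. A digraph is acyclic exactly when its line digraph is, so the solutions are unchanged.

\subsection{A Reduction for Hamiltonian Cycle}

We first build a digraph $D$. For each point $e$ take a directed cycle, the \emph{ring} of $e$, with one arc for each row that covers $e$. Add \emph{hubs} $h_1,\dots,h_t$, and put $h_{t+1}=h_1$. Let $r$ be a row of $T_i$, and let $u_1v_1,\dots,u_mv_m$ be its ring arcs, in any order. Add the arcs
\[
h_iv_1,\quad u_1v_2,\quad u_2v_3,\quad\dots,\quad u_{m-1}v_m,\quad u_mh_{i+1}.
\]
They form the \emph{track} of $r$. We identify $r$ with the first arc $h_iv_1$.

\begin{lemma}\label{lem:rings}
The selections are exactly the sets $C\cap R$, where $C$ is a Hamiltonian cycle of $D$.
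\end{lemma}

\begin{proof}
Given a selection, follow the tracks of its rows from hub to hub, walking around the whole ring from $v_j$ to $u_j$ between consecutive track arcs. By (b) this is a Hamiltonian cycle, and it contains no other rows.

Conversely, let $C$ be a Hamiltonian cycle. Apart from the ring arc $u_jv_j$, exactly one arc enters $v_j$ and exactly one leaves $u_j$, and these two are consecutive arcs of one track. Each of them lies in $C$ exactly when $u_jv_j$ does not. So $C$ uses each track entirely or not at all. It uses exactly $t$ tracks, one out of each hub. Since $C$ enters every ring, their rows cover all points, and (c) applies.
\end{proof}

Next we turn $D$ into an undirected graph $G$. Replace each vertex $v$ by a chain
\[
a_v\ -\ K_v\ -\ b_v\ -\ L_v,
\]
where $a_v,b_v$ are single vertices, $K_v,L_v$ are cliques of size $2k+2$, and consecutive members of the chain are completely joined. For each arc $vw$ of $D$ that is not a row, join all of $L_v$ to $a_w$. If $vw$ is a row, join only one vertex of $L_v$ to $a_w$, and identify this edge with the row. The digraph $\vec G$ arises by orienting the edges as $a_v\to K_v\to b_v\to L_v\to a_w$, and taking both directions inside the cliques.

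\begin{lemma}\label{lem:ham}
As instances of undirected and directed Hamiltonian cycle, $G$ and $\vec G$ satisfy (i) and (ii) of Lemma~\ref{lem:transfer}.
\end{lemma}

\begin{proof}
(i) A Hamiltonian cycle of $\vec G$ is also one of $G$, so consider $G$. Let $D$ have $n$ vertices. Deleting the $2n$ vertices $a_v,b_v$ cuts a Hamiltonian cycle into at most $2n$ paths, and it cuts $G$ into exactly $2n$ components, the cliques. Hence the cycle alternates between single deleted vertices and whole cliques. The clique $K_v$ must lie between its only two neighbors $a_v$ and $b_v$, and the other clique next to $b_v$ must be $L_v$. So the cycle reads $a_vK_vb_vL_v\,a_wK_wb_wL_w\cdots$ and traces a Hamiltonian cycle $v,w,\dots$ of $D$. If the latter uses a row $vw$, the former uses the only edge between $L_v$ and $a_w$. Lemma~\ref{lem:rings} gives (i).

(ii) Let $|B|\le k$. Suppose that a clique $K$ with $|K|>2k$ is completely joined to two further vertices $p,q$, from $p$ and towards $q$ in the directed case. A uniformly random ordering of $K$ gives a path from $p$ through all of $K$ to $q$. This path uses any given edge or arc with probability at most $2/|K|<1/k$. So some such path avoids $B$.

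Now let a selection avoid $B$, and follow a corresponding Hamiltonian cycle of $D$. For each of its arcs $vw$, the observation takes us from $a_v$ through $K_v$ to $b_v$. If $vw$ is not a row, it also takes us from $b_v$ through $L_v$ to $a_w$. If $vw$ is a row, with edge $qa_w$, it takes us from $b_v$ through $L_v\setminus\{q\}$ to $q$. We then use $qa_w$, which belongs to the selection. The result is a Hamiltonian cycle that avoids $B$.
\end{proof}

\para{Hamiltonian path.}
In $G$ or $\vec G$, split one vertex $b_v$ into a start vertex, which keeps the edges to $L_v$, and an end vertex, which keeps the edges from $K_v$. We have seen that every Hamiltonian cycle passes $b_v$ between $K_v$ and $L_v$. So the Hamiltonian paths between the two new vertices are, as edge sets, exactly the old Hamiltonian cycles.

\para{TSP.}
Give weight $1$ to the edges of $G$ and weight $2$ to all other pairs of vertices. With threshold $|V(G)|$, the solutions are exactly the Hamiltonian cycles of $G$.

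\subsection{A Reduction for Vertex-Disjoint Paths}\label{sec:paths}

Number the pairs of conflicting rows $1,\dots,m$, and take vertices $p_0,\dots,p_m$ and $q_0,\dots,q_m$. The $\ell$-th pair $\{r,s\}$ gets a \emph{switch} with six vertices $c_r,u_r,v_r,c_s,u_s,v_s$ of its own. The switch consists of the two paths
\begin{equation}\label{eq:close}
p_{\ell-1}\to c_s\to u_r\to p_\ell,\qquad\qquad q_\ell\to v_r\to c_r\to q_{\ell-1},
\end{equation}
the arc $u_rv_r$, and the same seven arcs with $r$ and $s$ exchanged. We say that the paths \eqref{eq:close} \emph{close} $r$, because they occupy $u_r$ and $v_r$.

Put $h_1=p_m$ and add vertices $h_2,\dots,h_{t+1}$. For each row $r$ of $T_i$, take its arcs $u_rv_r$ from all switches that involve $r$. There is at least one, as rows of the same table conflict. Link these arcs by new arcs into a directed path from $h_i$ to $h_{i+1}$, the \emph{track} of $r$, and identify $r$ with the first arc of its track. We ask for vertex-disjoint paths $P$ from $p_0$ to $h_{t+1}$ and $Q$ from $q_m$ to $q_0$.

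\begin{lemma}\label{lem:paths}
The selections are exactly the sets $(P\cup Q)\cap R$, where $P,Q$ are such paths.
\end{lemma}

\begin{proof}
Given a selection $S$, close in each switch a row outside $S$, which exists by (d). This defines $Q$ and leads $P$ to $h_1$. From there, $P$ follows the tracks of $S$.

Conversely, let $P,Q$ be given. Suppose that $P$ contains $p_{\ell-1}$ and $Q$ contains $q_{\ell-1}$, as is the case for $\ell=1$. By symmetry, $Q$ enters $q_{\ell-1}$ from $c_r$. Each of the following steps has two options, one of which lies on the other path:
\begin{itemize}
\item $P$ goes from $p_{\ell-1}$ to $c_s$, not to $c_r$, and then to $u_r$, not to $q_{\ell-1}$;
\item $Q$ enters $c_r$ from $v_r$, not from $p_{\ell-1}$, and enters $v_r$ from $q_\ell$, not from $u_r$;
\item $P$ goes from $u_r$ to $p_\ell$, not to $v_r$.
\end{itemize}
By induction, $Q$ and the part of $P$ up to $h_1$ close a row in every switch. They occupy all vertices $p_\ell$ and both vertices $c_r,c_s$ of every switch. The rest of $P$ therefore cannot leave a track before its end, so it consists of one track from each table. It cannot use the track of a closed row, so these $t$ rows do not conflict. By (d) they form a selection.
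\end{proof}

For $d>2$ paths, add $d-2$ isolated arcs, each joining a new terminal pair. Finally, replace every arc that is not a row by $k+1$ internally disjoint paths of length two. A solution of the new instance yields a solution of the old one with the same rows, so Lemma~\ref{lem:paths} gives (i). Of any $k+1$ parallel paths, one avoids $B$, so it also gives (ii). Lemma~\ref{lem:transfer} applies, and the proof of Theorem~\ref{thm:main} is complete.

\section{Conclusion}

All nineteen hardness results come from one set system, and the alternation of quantifiers is dealt with entirely in Lemmas~\ref{lem:kill} and~\ref{lem:hard}. To prove hardness for a further problem, it suffices to encode whichever of the four descriptions in Lemma~\ref{lem:cover} suits it best, in a way that meets the two conditions of Lemma~\ref{lem:transfer}.

\appendix
\section{Problem Definitions}\label{app}

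Thresholds are part of the instance, and numbers are written in binary.

\begin{description}
\item[Independent set, clique.] The universe is the vertex set of a graph. Solutions are the independent sets, or the cliques, whose size is at least the threshold.

\item[Dominating set.] The universe is the vertex set of a graph. Solutions are the dominating sets whose size is at most the threshold.

\item[Set cover, hitting set.] A family of subsets of a ground set is given. For set cover, the universe is the family, and solutions are subfamilies that cover the ground set. For hitting set, the universe is the ground set, and solutions are subsets that meet every member of the family. In both cases the size is at most the threshold.

\item[Uncapacitated facility location, $p$-center, $p$-median.] The universe is the set of facilities. For a nonempty set $X$ of facilities, each client pays its smallest service cost to a member of $X$. For facility location, $X$ is a solution if its opening costs plus all payments are at most the threshold. For $p$-center ($p$-median), it is a solution if $|X|\le p$ and the largest (total) payment is at most the threshold.

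\item[Subset sum, knapsack.] The universe is a set of numbers, or of items with weights and profits. Solutions are the subsets that sum to the target, or those that respect an upper bound on the weight and a lower bound on the profit.

\item[Steiner tree.] The universe is the edge set of a weighted graph. Solutions are the trees that contain all terminals and whose weight is at most the threshold.

\item[Feedback arc set, feedback vertex set.] The universe is the arc set, or the vertex set, of a digraph. Solutions are the subsets that meet every directed cycle and whose size is at most the threshold.

\item[Hamiltonian cycle, Hamiltonian path.] The universe is the edge set of a graph or the arc set of a digraph. Solutions are the Hamiltonian cycles, or the Hamiltonian paths from a given start vertex to a given end vertex.

\item[TSP.] The universe is the edge set of a weighted complete graph. Solutions are the tours whose weight is at most the threshold.

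\item[$d$ directed vertex-disjoint paths.] The universe is the arc set of a digraph with $d$ ordered terminal pairs. Solutions are the unions of $d$ pairwise vertex-disjoint paths, one for each pair.
\end{description}

\end{document}
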